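\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,booktabs,amssymb,amsfonts,mathtools,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\Zk}{\mathbb{Z}_k}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bB}{\mathbf{B}}

\begin{document}

\title{Speed-oblivious Gradient Coding for Straggler Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient coding lets a master recover the sum of $k$ partial gradients from $m$ workers although any $s$ of them straggle. Wang, Guo, Tang, Li and Li showed that for workers with speeds $c_1,\ldots,c_m$ the optimal computation time is $(s+1)k/\sum_i c_i$. Their code is built from the speeds, and one wrong estimate can slow it down by an arbitrary factor. In this paper we remove the assumption that the speeds are known. We construct a randomized code in which each worker sends one coded gradient that depends only on its own progress. For every speed vector, with high probability the code tolerates all straggler patterns once $(s+1+\Delta)k$ partial gradients have been computed in total, where $\Delta=O(\sqrt{s\log m}+\log m)$. We also determine the smallest possible $\Delta$. If $k\ge m$, $s=o(m)$ and no worker is polynomially faster than the average, it is asymptotic to the root of $\Delta-(s+1)\ln(1+\frac{\Delta}{s+1})=\ln\frac{m}{s+1}$, and our code attains it. A variant accepts estimates of the speeds. It is exactly optimal when they are right and keeps a guarantee of the same kind when they are arbitrarily wrong.
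\end{abstract}

\section{Introduction}
Large learning tasks are usually spread over a cluster. Workers compute gradients on parts of the data, and a master adds up their results. A worker that is late or has failed, called a straggler, holds up the whole iteration. Gradient coding \cite{tandon} avoids this by replicating the data and letting each worker send a linear combination of its partial gradients.

Workers also differ in speed. For this situation Wang et al.\ \cite{wang} give each worker a number of data partitions proportional to its speed $c_i$. Their main theorem \cite[Theorem~5]{wang} states that the resulting time
\begin{equation}\label{eq:wang}
 \frac{(s+1)k}{\sum_{i=1}^m c_i}
\end{equation}
is optimal among strategies that tolerate any $s$ stragglers, provided that the shares are integers and at most $k$.

The theorem needs every $c_i$ in advance. Its authors point out that speeds are hard to measure, and they propose a group-based variant, but they prove no bound for wrong estimates. In fact both schemes are fragile. They store exactly $s+1$ copies of each partition, and $s$ of the holders may straggle. If the remaining holder is $M$ times slower than estimated, the master waits $M$ times as long as \eqref{eq:wang}, although the total speed of the cluster has hardly changed.

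We show that \eqref{eq:wang} can be approached without knowing any individual speed. There are two difficulties. The processing orders must cover the data evenly for unknown speeds. The messages must also be jointly decodable, although no worker knows which partitions the others have reached. We let each worker process a random arc of the dataset and encode over dyadic blocks whose size grows with its own progress.

Write $\sigma=s+1$ and $L=\ln(m/\sigma)$. The paper makes the following contributions.
\begin{itemize}
\item We give one code for all speed vectors, with one coded gradient per worker (Theorem~\ref{thm:all}). If $k\ge m$ and no worker is fast enough to exhaust the dataset, then with probability $1-\delta$ its time exceeds \eqref{eq:wang} by a factor of at most
\[
1+O\bigl(\sqrt{\ell/\sigma}+\ell/\sigma\bigr),\qquad \ell=L+\ln(48/\delta).
\]
For $\delta=1/m$ this is $1+o(1)$ as soon as $s/\ln m\to\infty$.
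\item We find the price of not knowing the speeds, including its constant (Theorem~\ref{thm:main}). Let $k\ge m$ and $L\to\infty$. When workers may be up to $\chi$ times faster than the average, with $2L^2\le\chi\le(m/\sigma)^{o(1)}$, the best possible factor is
\[
1+(1+o(1))\frac{\Delta^*}{\sigma},\qquad\text{where}\quad \Delta^*-\sigma\ln\Bigl(1+\frac{\Delta^*}{\sigma}\Bigr)=L .
\]
The lower bound allows arbitrary encoders and unlimited communication.
\item We give a variant that uses estimates (Theorem~\ref{thm:plan}). It keeps the exact optimality of \cite{wang} when they are accurate. If no worker is planned for more than half of the data, it also satisfies the bound of the first item, whatever the true speeds are.
\end{itemize}

Section~II reviews earlier work, and Section~III sets up the model. Section~IV constructs the code and proves its optimality. Section~V adds estimates, Section~VI discusses the guarantees, and Section~VII concludes.

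\section{Related Work}
We first discuss codes for a known allocation, then schemes that react to the actual progress, and finally randomized allocations.

Gradient coding is due to Tandon et al.\ \cite{tandon}. Polynomial constructions were given in \cite{halbawi,raviv}, and Ye and Abbe \cite{ye} traded computation for shorter messages. Unequal speeds were treated in \cite{wang}, whose journal version \cite{wangj} also uses results of stragglers. Jahani-Nezhad and Maddah-Ali \cite{jahani} found the optimal message length of linear codes for an arbitrary allocation, and Zhang et al.\ \cite{zhang} studied several linear demands under an arbitrary allocation. The encoders of \cite{wang,jahani,zhang} are designed from the allocation of all workers. They therefore do not apply when that allocation results from unknown speeds.

A second line adapts to the progress at the cost of communication. In \cite{ozfatura} a worker sends several coded gradients in each iteration. In nested gradient codes \cite{massny} the master monitors the workers and announces which code to use. The closest protocol is that of Ramamoorthy, Meng and Girimaji \cite{rama}. Their workers follow fixed orders, the master broadcasts the progress of all workers, and the workers then compute their coefficients. Our encoders need no such information. Our lower bound covers all protocols with orders fixed in advance, so in the setting of Theorem~\ref{thm:main} neither extra messages nor such a broadcast can improve the leading term of the excess time.

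The batched coupon's collector scheme of Li et al.\ \cite{li} lets identical workers choose random batches, and it is optimal up to a logarithmic factor against random stragglers. Its heterogeneous version chooses loads from known delay distributions and sends every partial gradient separately. We borrow independent random placement from that work. Covering a circle by random arcs is a classical subject \cite{dvoretzky,flatto}. Passing from a matching to a nonsingular generic matrix is due to Edmonds \cite{edmonds}. Asking for guarantees under both right and wrong estimates follows the literature on algorithms with predictions \cite{lykouris}.

\section{Problem Formulation}

\subsection{The Framework}
A master is connected to workers $W_1,\ldots,W_m$. The data consists of $k$ partitions of equal size, indexed by $\Zk=\{0,\ldots,k-1\}$. Partition $x$ has partial gradient $\bg_x$, and we write $\bg_J=\sum_{x\in J}\bg_x$ for $J\subseteq\Zk$. The master wants $\bg=\bg_{\Zk}$. Up to $s<m$ workers are stragglers, whose results never arrive.

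\subsection{Gradient Coding Strategy}
A linear code is a matrix $\bB\in\mathbb{R}^{m\times k}$ whose row $i$ holds the coefficients used by $W_i$. As in \cite{tandon,wang}, the master can decode under every straggler pattern exactly when the following holds.

\smallskip
\noindent\textbf{(Condition 1):} any $m-s$ rows of $\bB$ have $\mathbf{1}_{1\times k}$ in their span.
\smallskip

A \emph{speed-oblivious strategy} gives each worker an order of $\Zk$ and rows $\mathbf{b}_i(0),\ldots,\mathbf{b}_i(k)$, where $\mathbf{b}_i(n)$ is supported on the first $n$ partitions of that order. These objects may be random, with any joint law that does not depend on the speeds. The master knows their values.

When the results are due, $W_i$ has processed some number $n_i$ of partitions. It sends the integer $n_i$ and the single coded gradient defined by $\mathbf{b}_i(n_i)$. We call $\bn=(n_1,\ldots,n_m)$ the \emph{progress vector} and write $\bB(\bn)$ for the resulting matrix. The \emph{load} of $\bn$ is
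\[
\Lambda(\bn)=\frac1k\sum_{i=1}^m n_i .
\]
The progress vector is arbitrary, but it does not depend on the random choices of the strategy. The stragglers may depend on everything, since Condition~1 covers all patterns at once.

\subsection{Problem Formulation}
For positive speeds $\bc=(c_1,\ldots,c_m)$, the progress at time $t$ is $n_i(t)=\min\{k,\lfloor c_it\rfloor\}$. When $\bc$ is known, the optimal time is
\begin{equation}\label{eq:Tstar}
T^*(\bc)=\min\{t:\Lambda(\bn(t))\ge\sigma\}\ \ge\ \frac{\sigma k}{\sum_i c_i}.
\end{equation}
Indeed, each partition needs $\sigma$ holders. Conversely, integer shares that are at most $k$ and sum to $\sigma k$ can be allocated and encoded as in \cite{wang}. Under the assumptions of \cite{wang}, $T^*(\bc)$ equals \eqref{eq:wang}.

For a speed-oblivious strategy, let $T(\bc)$ be the least $t$ such that $\bB(\bn(t))$ satisfies Condition~1. For a set $\mathcal{C}$ of speed vectors we study
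\[
\Gamma(\mathcal{C})=\inf\bigl\{\Gamma:\ \text{some strategy has }\Pr[T(\bc)\le\Gamma\,T^*(\bc)]\ge 9/10\ \text{for all }\bc\in\mathcal{C}\bigr\}.
\]
The answer involves the function
\[
F_b(\Delta)=\int_0^\Delta\frac{y}{b+y}\,dy=\Delta-b\ln(1+\Delta/b),\qquad b>0.
\]
Let $\Delta^*\ge0$ solve $F_\sigma(\Delta^*)=L$. From $y-\ln(1+y)\le\min\{y,y^2/2\}$ and $e^y\ge1+y+y^2/2$ for $y\ge0$, we get
\begin{equation}\label{eq:Dstar}
\max\{L,\sqrt{2\sigma L}\}\le\Delta^*\le\sqrt{2\sigma L}+L .
\end{equation}
Table~\ref{tab:sym} collects the notation.

\begin{table}[htbp]
\centering
\caption{Symbols}\label{tab:sym}
\begin{tabular}{ll}
\toprule
Symbol & Definition\\
\midrule
$m,\ k,\ s$ & Numbers of workers, partitions and stragglers\\
$\sigma,\ L$ & $s+1$ and $\ln(m/\sigma)$\\
$\delta,\ \ell$ & Failure probability in $(0,1)$, and $\ln(48m/(\sigma\delta))$\\
$c_i,\ n_i$ & Speed and progress of $W_i$\\
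$\Lambda(\bn)$ & Average number of copies computed per partition\\
$\Delta^*$ & Root of $F_\sigma(\Delta)=L$\\
\bottomrule
\end{tabular}
\end{table}

\section{Speed-oblivious Gradient Coding Strategy}
We first describe the code and bound its load for all progress vectors. We then sharpen the bound and prove a matching converse.

\subsection{The Design}
The \emph{arc} with start $u$ and length $a\in\{0,\ldots,k\}$ is $\{u,\ldots,u+a-1\}$ modulo $k$. Worker $W_i$ draws an independent uniform start $u_i\in\Zk$ and processes $u_i,u_i+1,\ldots$ in cyclic order.

For a power of two $w\ge1$, the \emph{blocks of width $w$} are the nonempty sets
\[
\{jw,\ldots,(j+1)w-1\}\cap\{0,\ldots,k-1\},\qquad j=0,1,\ldots
\]
Only the last of them can have fewer than $w$ elements. Any two blocks, of any widths, are nested or disjoint.

The code has an integer parameter $r\ge4$. Let $w(a)$ be the largest power of two that does not exceed
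\begin{equation}\label{eq:width}
\max\Bigl\{1,\ \frac{\sigma k}{mr},\ \frac ar\Bigr\}.
\end{equation}
Let $\mathcal{J}_i$ be the set of blocks of width $w(n_i)$ contained in the arc that $W_i$ has processed. The worker sends
\begin{equation}\label{eq:msg}
\tilde{\bg}_i=\sum_{J\in\mathcal{J}_i}\xi_{i,J}\,\bg_J ,
\end{equation}
where all $\xi_{i,J}$ are drawn independently and uniformly from $(0,1)$. We say that $W_i$ \emph{covers} $x$ if $x$ lies in a block of $\mathcal{J}_i$.

\begin{example}
Let $k=64$, $m=32$, $\sigma=8$, $r=4$ and $u_i=10$. After $20$ partitions the width is $4$, and the worker combines the four blocks that make up $\{12,\ldots,27\}$. After $40$ partitions the width is $8$, and it combines the four blocks that make up $\{16,\ldots,47\}$.
\end{example}

The master does not have to recover every block sum. It is enough to recover one block around each partition.

\begin{lemma}\label{lem:decode}
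Fix the starts and $\bn$, and let $H\ge1$. Suppose that every $x$ is covered by at least $s+H$ workers, and that the workers covering $x$ use at most $H$ distinct blocks in total. Then $\bB(\bn)$ satisfies Condition~1 with probability $1$.
\end{lemma}
\begin{proof}
Fix $s$ stragglers and a partition $x$. For a set $Q$ of workers put $\mathcal{J}(Q)=\bigcup_{i\in Q}\mathcal{J}_i$. The non-stragglers that cover $x$ form a nonempty set with $|\mathcal{J}(Q)|\le|Q|$. Let $Q$ be an inclusion-minimal nonempty subset of them with this property.

Every nonempty proper subset $Q'$ of $Q$ has $|\mathcal{J}(Q')|>|Q'|$. If $|Q|\ge2$, deleting one worker shows that $|\mathcal{J}(Q)|\ge|Q|$. The same holds if $|Q|=1$, because that worker has a block. Hence $|\mathcal{J}(Q)|=|Q|$, and Hall's theorem matches the workers of $Q$ to distinct blocks of their own.

The messages of $Q$ thus form a square linear system in the unknowns $\bg_J$, $J\in\mathcal{J}(Q)$. Its determinant is a nonzero polynomial in the $\xi_{i,J}$, since the matching contributes a monomial that cannot cancel. With probability $1$ the master can solve the system, and it obtains $\bg_J$ for some block $J\ni x$.

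There are finitely many partitions and straggler patterns, so with probability $1$ this holds for all of them. For each pattern, the recovered blocks cover $\Zk$. The maximal ones are disjoint, and their sums add up to $\bg$.
\end{proof}

The choice \eqref{eq:width} keeps $H$ small and discards little of the work.

\begin{lemma}\label{lem:blocks}
Let $\kappa\ge1$, and suppose that $n_i\le\kappa\sigma k/m$ for all $i$.
\begin{itemize}
\item[(i)] The workers covering any given $x$ use at most $H=4r\log_2(4\kappa)$ distinct blocks.
\item[(ii)] Each $W_i$ covers an \emph{inner arc} of deterministic length $a_i$. The starts of these arcs are independent and uniform, and
\[
\Lambda':=\frac1k\sum_i a_i\ \ge\ \Bigl(1-\frac2r\Bigr)\Lambda(\bn)-\frac{2\sigma}{r}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) The values of \eqref{eq:width} at $a=n_1,\ldots,n_m$ differ by a factor of at most $\kappa$. So at most $\log_2\kappa+2$ widths occur. A worker that uses width $w$ has $n_i<2rw$. The arcs through $x$ of all such workers therefore lie in a set of fewer than $4rw$ partitions. This set contains at most $4r-1$ full blocks of width $w$, and at most one short block.

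(ii) Remove $w(n_i)-1$ partitions from each end of the arc of $W_i$, leaving an empty arc if it is too short. The block of each remaining partition lies in the original arc, so that partition is covered. The start is shifted by a deterministic amount. The length drops by at most $2(w(n_i)-1)\le 2\sigma k/(mr)+2n_i/r$, and summing over $i$ gives the bound.
\end{proof}

Next we show that random arcs cover evenly. A union bound over all partitions would cost $\ln k$ in place of $L$. We avoid this by comparing each partition with a nearby anchor.

\begin{lemma}\label{lem:cover}
Take $m$ arcs with fixed lengths $a_i$ and independent uniform starts. Let $N(x)$ be the number of arcs that contain $x$, and let $\mu=\sum_ia_i/k$.
\begin{itemize}
\item[(i)] For $0<v\le m/2$ there is a fixed map $x\mapsto\bar x$ from $\Zk$ onto a set of at most $2m/v$ anchors such that, for all $z,\lambda>0$,
\[
\Pr\Bigl[\max_x|N(x)-N(\bar x)|>4z\Bigr]\le\frac{8m}{v}\exp\bigl(-\lambda z+v(e^\lambda-1-\lambda)\bigr).
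\]
\item[(ii)] With probability at least $1-\delta/2$,
\[
\max_x|N(x)-\mu|\le\sqrt{2\mu\ell}+4\sqrt{\sigma\ell}+5\ell .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $j_0=\lfloor vk/m\rfloor\le k/2$, and let $\bar x$ be the largest multiple of $j_0+1$ that does not exceed $x$. There are at most $\lceil m/v\rceil\le2m/v$ anchors.

Fix an anchor $y$ and denote the starts by $u_i$. For $0\le j\le j_0$, let $S_j$ count the $u_i$, and let $S_j'$ count the $u_i+a_i$, that lie in $\{y+1,\ldots,y+j\}$ modulo $k$. Then $N(y+j)-N(y)=S_j-S_j'$.

Given $S_0,\ldots,S_j$, each of the other $m-S_j$ starts equals $y+j+1$ with probability $1/(k-j)$. Hence
\[
M_j=m-\frac{m-S_j}{1-j/k}=\frac{S_j-mj/k}{1-j/k}
\]
is a martingale. Put $\tau=1-j_0/k\ge1/2$. The variable $S_{j_0}$ is binomial with mean at most $v$, and $\tau M_{j_0}$ is its deviation from that mean. So
\[
\mathbb{E}\,e^{\pm\lambda\tau M_{j_0}}\le\exp\bigl(v(e^\lambda-1-\lambda)\bigr).
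\]
If $|S_j-mj/k|>2z$, then $\tau|M_j|>z$. By Doob's maximal inequality, this happens for some $j\le j_0$ with probability at most $2\exp(-\lambda z+v(e^\lambda-1-\lambda))$. The points $u_i+a_i$ are also independent and uniform, so the same bound holds for $S'_j$. A union bound over the anchors proves (i).

(ii) Take $v=\sigma/2$ and $z=\sqrt{2v\ell}+\ell$. As in Bernstein's inequality, the best $\lambda$ makes the exponent in (i) at most $-z^2/(2v+2z/3)\le-\ell$. Each $N(y)$ is a sum of independent indicators and has mean $\mu$. By Bernstein's inequality, it deviates from $\mu$ by more than $\sqrt{2\mu\ell}+\ell$ with probability at most $2e^{-\ell}$. The total failure probability is at most $(16+8)(m/\sigma)e^{-\ell}=\delta/2$.
\end{proof}

Alg.~\ref{alg:code} summarizes the scheme.

\begin{algorithm}[htbp]
\caption{Speed-oblivious Coding Scheme at worker $W_i$}\label{alg:code}
\textbf{Input:} $m,k,s,r$, the start $u_i$, the coefficients $\xi_{i,J}$\\
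\textbf{Output:} $n_i$ and $\tilde{\bg}_i$
\begin{algorithmic}[1]
\State process $u_i,u_i+1,\ldots$ modulo $k$, each partition at most once, until the results are due
\State $n_i\gets$ the number of completed partitions
\State $\mathcal{J}_i\gets$ the completed blocks of width $w(n_i)$
\State \textbf{return} $n_i$ and the vector \eqref{eq:msg}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:all}
Let $m>s\ge0$, $k\ge1$ and $0<\delta<1$ be arbitrary. Set
\[
r=\bigl\lceil\sqrt{\sigma/\ell}\,\bigr\rceil+3,\qquad \Delta=40\sqrt{\sigma\ell}+84\ell .
\]
For every progress vector with $\Lambda(\bn)\ge\sigma+\Delta$, the matrix $\bB(\bn)$ of Alg.~\ref{alg:code} satisfies Condition~1 with probability at least $1-\delta/2$. In particular, if $k\ge m$ and $\max_ic_i\le\sum_ic_i/(\sigma+\Delta+1)$, then with this probability
\begin{equation}\label{eq:time}
T(\bc)\le\frac{(\sigma+\Delta+1)k}{\sum_ic_i}\le\Bigl(1+\frac{\Delta+1}{\sigma}\Bigr)T^*(\bc).
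\end{equation}
\end{theorem}
\begin{proof}
Put $q=\sqrt{\sigma\ell}$, so that $\sigma/r\le q$ and $r\ell\le q+4\ell$. Lemma~\ref{lem:blocks} always applies with $\kappa=m/\sigma$. It gives $H\le6r\ell\le6q+24\ell$. Since $r\ge4$, it also gives $\Lambda'=\sigma+X$ with
\[
X\ge\Delta/2-4q=16q+42\ell .
\]
We have $\sqrt{2\Lambda'\ell}\le\sqrt2\,q+\sqrt{2X\ell}\le\frac32q+\frac14X+2\ell$. Apply Lemma~\ref{lem:cover}(ii) to the inner arcs. With probability at least $1-\delta/2$, every partition is covered at least
\[
\sigma+\tfrac34X-\tfrac{11}2q-7\ell\ \ge\ \sigma+6q+24\ell\ \ge\ s+H
\]
times. Lemma~\ref{lem:decode} now yields Condition~1.

At $t=(\sigma+\Delta+1)k/\sum_ic_i$ we have $c_it\le k$ for all $i$. Rounding down lowers the load by at most $m/k\le1$, so $\Lambda(\bn(t))\ge\sigma+\Delta$. Together with \eqref{eq:Tstar}, this proves \eqref{eq:time}.
\end{proof}

\subsection{Optimality}
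In this subsection $(m,k,s)$ runs through any sequence with $L\to\infty$. The number of stragglers may be bounded, or may grow at any rate $o(m)$. We begin with a property of $F_b$ that is needed for both bounds.

\begin{lemma}\label{lem:F}
Let $b>0$ satisfy $b=\sigma+o(\Delta^*)$, and let $Y=(\beta+o(1))\Delta^*$ for a constant $\beta>0$. If $\beta>1$, then $F_b(Y)\ge(\beta-o(1))L$. If $\beta<1$, then $F_b(Y)\le(\beta+o(1))L$.
\end{lemma}
\begin{proof}
Choose $y_0>0$ with $y_0=o(\Delta^*)$ and $|b-\sigma|=o(y_0)$. On $[y_0,Y]$, the ratio of $y/(b+y)$ to $y/(\sigma+y)$ tends to $1$ uniformly. Both functions increase, so $[0,y_0]$ carries at most a fraction $y_0/Y=o(1)$ of either integral. Thus $F_b(Y)=(1+o(1))F_\sigma(Y)$. Since $F_\sigma$ is convex and vanishes at $0$, the quotient $F_\sigma(Y)/Y$ increases with $Y$. Comparing it with its value $L/\Delta^*$ at $\Delta^*$ gives both claims.
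\end{proof}

If no worker is far ahead of the average, few widths occur. The loss caused by coding is then of smaller order than $\Delta^*$.

\begin{lemma}\label{lem:upper}
Fix $\varepsilon\in(0,1)$, and let $\kappa\ge1$ satisfy $\ln\kappa=o(L)$. Run Alg.~\ref{alg:code} with
\[
r=\bigl\lceil\omega(1+\sqrt{\sigma/L})\bigr\rceil,\qquad \omega=\sqrt{L/\log_2(4\kappa)}.
\]
Then $\bB(\bn)$ satisfies Condition~1 with probability $1-o(1)$, uniformly over all $\bn$ with $\max_in_i\le\kappa\sigma k/m$ and $\Lambda(\bn)\ge\sigma+(1+\varepsilon)\Delta^*$.
\end{lemma}
\begin{proof}
We have $\omega\to\infty$, and so $r\to\infty$. By \eqref{eq:Dstar}, both $\sigma/r\le\sqrt{\sigma L}/\omega$ and $H=4rL/\omega^2\le8(L+\sqrt{\sigma L})/\omega$ are $o(\Delta^*)$. Lemma~\ref{lem:blocks} then gives $\Lambda'\ge\sigma+(1+\varepsilon-o(1))\Delta^*$.

Apply Lemma~\ref{lem:cover}(i) to the inner arcs with
\[
v=\sigma/L,\qquad z=\Delta^*/\sqrt{\ln L},\qquad\lambda=2L/z .
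\]
By \eqref{eq:Dstar}, $\lambda\le2\sqrt{\ln L}$ and $v\lambda^2\le2\ln L$. Hence $v(e^\lambda-1-\lambda)\le v\lambda^2e^\lambda=o(L)$. So $N(x)\ge N(\bar x)-4z$ for all $x$, except with probability $8Le^{L}e^{-2L+o(L)}=o(1)$.

Let $b=\sigma+H+4z=\sigma+o(\Delta^*)$. For each anchor $y$, the Chernoff bound and Lemma~\ref{lem:F} give
\[
\Pr[N(y)\le b]\le e^{-\Lambda'}(e\Lambda'/b)^b=e^{-F_b(\Lambda'-b)}\le e^{-(1+\varepsilon-o(1))L}.
\]
There are at most $2Le^L$ anchors. With probability $1-o(1)$, every partition is therefore covered more than $\sigma+H$ times, and Lemma~\ref{lem:decode} applies.
\end{proof}

The converse needs a lower bound on a binomial tail, which follows from a standard change of measure. Let $h(\theta)=\theta+(1-\theta)\ln(1-\theta)$, and note that $h(\theta)\ge\theta^2/2$.

\begin{lemma}\label{lem:binom}
Let $Z$ be binomial with parameters $n\ge0$ and $0<p<1/2$. Let $0<\theta<1$ and $G=np\,h(\theta)$. Then
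\[
\Pr[Z\le np]\ge\tfrac14,\qquad \Pr[Z\le(1-\theta)np]\ge\tfrac18\exp\bigl(-(1+4p)G-9\sqrt G\bigr).
\]
\end{lemma}
\begin{proof}
The case $n=0$ is trivial. Greenberg and Mohri \cite{greenberg} proved that a binomial variable with $n$ trials and success probability above $1/n$ is at least its mean with probability above $1/4$. Applied to $n-Z$, this gives the first bound for $n\ge2$. For $n=1$ it is clear.

Let $\Pr'$ be the binomial law with $p'=(1-\theta)p$ in place of $p$. The logarithm of its likelihood ratio to $\Pr$ is
\[
\Psi=Z\ln(1-\theta)+(n-Z)\ln\Bigl(1+\frac{\theta p}{1-p}\Bigr).
\]
Under $\Pr'$, the inequality $\ln(1+y)\le y$ bounds the mean of $\Psi$ by $G+n\theta^2p^2/(1-p)\le(1+4p)G$. Since $\sqrt y\ln(1/y)\le1-y$ on $(0,1]$, its standard deviation is at most
\[
\sqrt{np(1-\theta)}\Bigl(\ln\frac1{1-\theta}+2\theta p\Bigr)\le2\theta\sqrt{np}\le3\sqrt G .
\]
By the first bound and Chebyshev's inequality, the event that $Z\le np'$ and $\Psi\le(1+4p)G+9\sqrt G$ has $\Pr'$-probability at least $\frac14-\frac19>\frac18$. The $\Pr$-probability of each outcome is $e^{-\Psi}$ times its $\Pr'$-probability, which proves the second bound.
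\end{proof}

The next lemma holds for arbitrary orders, which may be correlated between the workers in any way.

\begin{lemma}\label{lem:lower}
Fix $\varepsilon\in(0,1)$, let $k\ge m$, and put $\Lambda_1=\sigma+(1-\varepsilon)\Delta^*$. For large $L$ there is an integer $a$ with $L\Lambda_1\le a\le2L^2\sigma k/m\le k$ and the following property. For every speed-oblivious strategy there is a progress vector $\bn\in\{0,a\}^m$ with $\Lambda(\bn)\ge\Lambda_1$ such that, with probability at least $1/5$, some partition has been processed by at most $s$ workers.
\end{lemma}
\begin{proof}
We fix the orders and select many partitions whose holders are nearly disjoint. We then show that a random set of active workers is likely to contain too few holders of one of them.

\emph{Parameters.} Put
\[
p=\frac1L,\qquad a=\Bigl\lceil\bigl(\sigma+(1-\tfrac\varepsilon2)\Delta^*\bigr)\frac{Lk}{m}\Bigr\rceil,\qquad d=\frac{am}k,\qquad\mu=pd .
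\]
Because $k\ge m$, the number $\mu$ exceeds $\sigma+(1-\varepsilon/2)\Delta^*$ by an amount between $0$ and $p$. By \eqref{eq:Dstar}, $\mu\le2\sigma L$ for large $L$. So $d\le2\sigma L^2$, and the stated bounds on $a$ hold. Define
\[
\alpha=\frac{\sigma-1/2}{\mu}\ge\frac1{4L},\qquad\theta=\frac{1-\alpha}{1-L^{-2}} .
\]
Then $0<\theta<1$ and $1-\theta=(1-o(1))\alpha$. Moreover $\theta\mu=(1-\varepsilon/2+o(1))\Delta^*$, so $b=(1-\theta)\mu$ equals $\sigma+o(\Delta^*)$. Lemma~\ref{lem:F} gives
\begin{equation}\label{eq:rate}
\mu\,h(\theta)=F_b(\theta\mu)\le(1-\varepsilon/2+o(1))L .
\end{equation}

\emph{Selecting partitions.} Fix a realization of the orders. Let $V(x)$ be the set of workers that have $x$ among their first $a$ partitions. For a set $U$ of at most $m/L^2$ workers, the average over $x\in\Zk$ of
\[
f_U(x)=(1-\theta)|V(x)\setminus U|+|V(x)\cap U|
\]
is $d(1-\theta+\theta|U|/m)\le\alpha d$. So some $x$ has $f_U(x)\le\alpha d$. Any such $x$ satisfies
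\begin{equation}\label{eq:deg}
|V(x)|\le\frac{\alpha d}{1-\theta}=(1+o(1))d\le2d .
\end{equation}
Starting from $U_0=\emptyset$, choose $x_j$ with $f_{U_{j-1}}(x_j)\le\alpha d$ and put $U_j=U_{j-1}\cup V(x_j)$. By \eqref{eq:deg}, this is possible for $j=1,\ldots,K$, where
\[
K=\Bigl\lceil\frac{m}{2dL^2}\Bigr\rceil\ge\frac{e^L}{4L^4}.
\]
Write $Q_j=V(x_j)\setminus U_{j-1}$ and $O_j=V(x_j)\cap U_{j-1}$. The sets $Q_j$ are pairwise disjoint.

\emph{Random progress.} Let $I$ contain each worker independently with probability $p$. Set $n_i=a$ for $i\in I$ and $n_i=0$ otherwise. Consider the events
\[
E_j=\{|I\cap Q_j|\le(1-\theta)p|Q_j|\},\qquad E'_j=\{|I\cap O_j|\le p|O_j|\}.
\]
If both occur, the number of workers that have processed $x_j$ is at most $p\alpha d=\sigma-1/2$, and hence at most $s$.

The events $E_j$ are independent. By Lemma~\ref{lem:binom}, \eqref{eq:rate} and \eqref{eq:deg}, each has probability at least $e^{-(1-\varepsilon/2+o(1))L}$. Since $K\ge e^{L-o(L)}$, at least one of them occurs with probability $1-o(1)$.

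Now split according to the last index $j$ for which $E_j$ occurs. The event that this index equals $j$ depends only on $I\cap(Q_j\cup\cdots\cup Q_K)$. It is therefore independent of $E_j'$, which depends only on $I\cap U_{j-1}$. By Lemma~\ref{lem:binom}, $\Pr[E_j']\ge1/4$. Summing over $j$, we find that some $E_j\cap E_j'$ occurs with probability at least $1/4-o(1)$.

The load $\Lambda(\bn)=|I|a/k$ has mean $\mu$. Its variance is at most $\mu$, which is $o((\Delta^*)^2)$ by \eqref{eq:Dstar}. So $\Lambda(\bn)\ge\Lambda_1$ with probability $1-o(1)$. None of these error terms depends on the orders. For large $L$ and every realization of the orders, with probability at least $1/5$ over $I$, the load is at least $\Lambda_1$ and some partition has at most $s$ holders. Averaging over the orders and then fixing $I$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ge m$ and $L\to\infty$. Let $\chi\ge2L^2$ satisfy $\ln\chi=o(L)$, and let $\mathcal{C}$ consist of all speed vectors with $\max_ic_i\le\frac{\chi}{m}\sum_ic_i$. Then
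\[
\Gamma(\mathcal{C})=1+(1+o(1))\frac{\Delta^*}{\sigma},
\]
and Alg.~\ref{alg:code} attains this value. The lower bound remains valid if the workers use arbitrary encoders, send messages of any length, and learn $\bn$ before encoding.
\end{theorem}
\begin{proof}
Fix $\varepsilon\in(0,1)$. For $\bc\in\mathcal{C}$, let $t=(\sigma+(1+\varepsilon)\Delta^*+1)k/\sum_ic_i$. By \eqref{eq:Dstar}, for large $L$ we have $c_it\le3\chi L\sigma k/m\le k$. Rounding lowers the load by at most $1$, so Lemma~\ref{lem:upper} applies to $\bn(t)$ with $\kappa=3\chi L$. With \eqref{eq:Tstar}, we get
\[
\frac{T(\bc)}{T^*(\bc)}\le1+\frac{(1+\varepsilon)\Delta^*+1}{\sigma}
\]
with probability $1-o(1)$, uniformly in $\bc$.

Conversely, take any strategy, and let $a$ and $\bn$ come from Lemma~\ref{lem:lower}. Put $c_i=a$ if $n_i=a$, and $c_i=1/2$ otherwise, so that $\bn(1)=\bn$. The average speed is at least $\sigma k/m$, and therefore $\bc\in\mathcal{C}$.

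With probability at least $1/5$, some partition $x$ has at most $s$ holders at time $1$. If they straggle, nothing that reaches the master depends on $\bg_x$. In that case $T(\bc)>1$, whatever the encoders are.

On the other hand, let $t_0=\sigma/\Lambda(\bn)+1/a\le(\sigma+1/L)/\Lambda_1\le1$. By time $t_0$ each worker of speed $a$ has processed at least $a\sigma/\Lambda(\bn)$ partitions. The load is then at least $\sigma$, so $T^*(\bc)\le t_0$. Hence
\[
\Gamma(\mathcal{C})\ge\frac{\Lambda_1}{\sigma+1/L}=1+(1-\varepsilon-o(1))\frac{\Delta^*}{\sigma}.
\]
Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Reserve-based Coding Scheme}
Suppose now that an estimate $\hat\bc$ is available. It yields integer shares $\hat n_i\le\min\{k,\lfloor\hat c_iT^*(\hat\bc)\rfloor\}$ with $\sum_i\hat n_i=\sigma k$. We want to lose no time at all when the estimate is right. Running the scheme of \cite{wang} first and Alg.~\ref{alg:code} afterwards would achieve this, but it could double the time when the estimate is wrong. Instead, we let most workers use their random arcs as their planned shares. A set of reserve workers evens out the coverage.

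Put $\gamma=1-\max_i\hat n_i/k$ and $\Phi=6\sqrt{\sigma\ell}+5\ell$. If $\gamma\sigma\le\Phi$, let the reserve set $\mathcal{R}$ contain all workers. Otherwise, fix an inclusion-minimal set $\mathcal{R}$ with $\sum_{i\in\mathcal{R}}\hat n_i\ge k\Phi/\gamma$. In both cases
\begin{equation}\label{eq:rho}
\rho:=\frac1k\sum_{i\in\mathcal{R}}\hat n_i\le\min\{\sigma,\ 1+\Phi/\gamma\},
\end{equation}
where $\Phi/0=\infty$. All workers draw starts $u_i$ as before. For $i\notin\mathcal{R}$, the planned set $P_i$ is the arc with start $u_i$ and length $\hat n_i$.

\begin{lemma}\label{lem:reserve}
With probability at least $1-\delta/2$, there are sets $P_i\subseteq\Zk$ of size $\hat n_i$ for $i\in\mathcal{R}$ such that every partition lies in exactly $\sigma$ of $P_1,\ldots,P_m$.
\end{lemma}
\begin{proof}
Let $\nu(x)=\sigma-|\{i\notin\mathcal{R}:x\in P_i\}|$, so that $\sum_x\nu(x)=\rho k$. With probability at least $1-\delta/2$ we have $|\nu(x)-\rho|\le\gamma\rho$ for all $x$. This is trivial if all workers are reserves. Otherwise, Lemma~\ref{lem:cover}(ii) with $\mu=\sigma-\rho$ bounds the deviation by $\Phi\le\gamma\rho$.

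On this event, consider the matrix with entries $\hat n_i\nu(x)/(\rho k)$ for $i\in\mathcal{R}$ and $x\in\Zk$. Its entries lie between $0$ and $(1-\gamma)(1+\gamma)\le1$. Its row sums are the integers $\hat n_i$, and its column sums are the integers $\nu(x)$. By the integrality theorem for network flows, some $0/1$ matrix has the same row and column sums. Its rows define the sets $P_i$.
\end{proof}

The scheme works as follows. If the sets of Lemma~\ref{lem:reserve} do not exist, we take all $P_i$ from the cyclic allocation of \cite{wang} and treat every worker as a reserve. In either case $W_i$ first processes $P_i$ and sends the \emph{planned message}
\[
\sum_{x\in P_i}f_x(i)\,\bg_x,\qquad\text{where}\quad f_x(\zeta)=\prod_{j:\,x\notin P_j}\Bigl(1-\frac\zeta j\Bigr).
\]
This is the polynomial code of \cite{halbawi,jahani}. The worker then follows its cyclic order from $u_i$, skipping completed partitions.

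If the master is unable to decode, it requests a \emph{second message}. This is the message of Alg.~\ref{alg:code} for the arc with start $u_i$ and length
\[
n_i'=\begin{cases}n_i,&\text{if $W_i$ is not a reserve},\\ \max\{0,\ n_i-\hat n_i\},&\text{if $W_i$ is a reserve}.\end{cases}
\]
A reserve has completed this arc, because each step after $P_i$ processes the first unfinished partition of its cyclic order.

\begin{theorem}\label{thm:plan}
Let $r$ and $\Delta$ be as in Theorem~\ref{thm:all}, and let the estimate $\hat\bc$ be arbitrary.
\begin{itemize}
\item[(i)] If $\bc$ is proportional to $\hat\bc$, the master always decodes from the planned messages by time $T^*(\bc)$, under any $s$ stragglers.
\item[(ii)] For every progress vector with $\Lambda(\bn)\ge\sigma+\Delta+\rho$, the second messages satisfy Condition~1 with probability at least $1-\delta$.
\end{itemize}
If all $\hat n_i\le k/2$, then $\Delta+\rho\le52\sqrt{\sigma\ell}+95\ell$.
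\end{theorem}
\begin{proof}
(i) Every non-straggler finishes $P_i$ by time $T^*(\bc)$. Each $f_x$ has degree $m-s-1$, equals $1$ at $0$, and vanishes at $i$ if $x\notin P_i$. So the planned message of $W_i$ is the value at $i$ of the polynomial $\sum_xf_x(\zeta)\bg_x$. Any $m-s$ such values determine its value at $0$, which is $\bg$.

(ii) The vector $\bn'$ defined by the fixed set $\mathcal{R}$ is deterministic, and $\Lambda(\bn')\ge\Lambda(\bn)-\rho\ge\sigma+\Delta$. Theorem~\ref{thm:all} for $\bn'$ and Lemma~\ref{lem:reserve} each fail with probability at most $\delta/2$. If neither fails, the second messages have the matrix $\bB(\bn')$, which satisfies Condition~1.

The last claim follows from \eqref{eq:rho}, since $\gamma\ge1/2$ and $\ell\ge1$.
\end{proof}

Part (i) recovers the optimality theorem of \cite{wang}, with the same time and one message per worker. Part (ii) adds a bound for every other speed vector.

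\section{Performance Evaluations}
Our comparison is analytical, and we report no experiments.

\textbf{Robustness to wrong estimates.} Suppose that $k$ is a multiple of $m$, all estimates are equal, and one worker is $M$ times slower than estimated. Let $s/\ln m\to\infty$ and $s=o(m)$. In the worst case, the schemes of \cite{wang} need $M$ times the planned time. Both of our schemes need $1+o(1)$ times the planned time with high probability, for every $M$. Our theorems concern progress vectors, so they also cover late starts and speeds that change during an iteration.

\textbf{Efficiency under different tolerances.} By \eqref{eq:Dstar}, the optimal factor in Theorem~\ref{thm:main} is $(1+o(1))L/\sigma$ when $\sigma=o(L)$. It is $1+(1+o(1))\sqrt{2L/\sigma}$ when $L=o(\sigma)$. The time for known speeds is thus asymptotically attainable exactly when $\sigma/L\to\infty$. For unrestricted progress vectors, fixed $\delta<1/5$, $k\ge m$ and large $L$, Lemma~\ref{lem:lower} shows that the excess load in Theorem~\ref{thm:all} is optimal up to a constant factor.

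\textbf{Requirements.} The workers need access to the partitions that they reach, and arithmetic is assumed to be exact, as in \cite{wang}. The master must also decide when the results are due. If it knows the total speed $\sum_ic_i$, it can fix the deadline in \eqref{eq:time} in advance. Otherwise a request that comes too early has to be repeated, which costs messages but loses no computation. The constants in Theorem~\ref{thm:all} are not optimized, and that bound is informative only for large clusters.

Randomization cannot be avoided, by a counting argument like that of \cite{rama}. For fixed orders, count the partitions that precede $x$, summed over all workers. The average of this count over $x$ is $m(k-1)/2$. So some progress vector of load at least $m(k-1)/(2k)$ misses a partition entirely.

\section{Conclusion}
We extended the optimality theorem of heterogeneity-aware gradient coding to unknown speeds. Random arcs and dyadic blocks give a code with one message per worker, which needs $O(\sqrt{\sigma\ell}+\ell)$ copies per partition beyond the $\sigma$ that suffice for known speeds. For the speed classes of Theorem~\ref{thm:main}, it needs $(1+o(1))\Delta^*$ extra copies, and no strategy with orders fixed in advance needs fewer. Reserve workers restore exact optimality under accurate estimates. We leave open whether one message per worker attains the same leading constant when some workers are polynomially faster than the average.

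\end{document}
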